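\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf A Short Analysis of Consensus Equilibria\\
in Opinion Dynamics with Biased Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the biased assimilation model of Dandekar, Goel and Lee. Xia, Ye, Liu, Cao and Sun proved that, on a strongly connected network with positive bias parameters, the consensus states at $0$ and $1$ are locally exponentially stable and the consensus state at $\frac12$ is unstable. We derive all three assertions from one inequality: while all opinions lie below a fixed number less than $\frac12$, the largest of the odds $x_i/(1-x_i)$ contracts by a fixed factor at every step. The proof uses no derivatives, eigenvalues or general stability theorems. It allows arbitrary positive edge weights, nonnegative self-weights and heterogeneous positive biases. The same calculation also recovers those authors' regions of attraction for extreme consensus, and their results on polarization for weak bias, for complete graphs and for homophilous two-island networks.
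\end{abstract}

\section{Introduction}

A basic question about opinion formation is how a group can come to hold a view more extreme than any of its members held at the start. Repeated averaging, as in the DeGroot model \cite{De74}, cannot produce this outcome. One mechanism that can is biased assimilation, the tendency to give more credit to evidence that agrees with one's present view \cite{LoRoLe79}. Dandekar, Goel and Lee \cite{DaGoLe13} built it into the DeGroot model by giving each individual a bias exponent, and studied the resulting polarization on two-island networks. Their model was later extended to signed networks \cite{WaHoShAl22}.

The main general theorem of Xia, Ye, Liu, Cao and Sun \cite[Theorem~1]{XiYeLiCaSu20} concerns strongly connected networks with positive biases. It states that both extreme consensus states are locally exponentially stable and that neutral consensus is unstable. Their proof computes the Jacobian of the update map, evaluates it at the three equilibria, bounds a spectral radius using the theory of nonnegative matrices, and appeals to stability and instability by linearization.

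The closest earlier argument to ours is that of Chen, Qin, Li, Qi, Buchhorn and Shi \cite{ChQiLiQiBuSh19}. They show that opinions which all start below $\frac12$ tend to $0$ exponentially, even on directed and switching graphs \cite[Theorem~1, Proposition~1]{ChQiLiQiBuSh19}. From this they deduce that neutral consensus is unstable \cite[Proposition~2]{ChQiLiQiBuSh19}. That deduction is stated for homogeneous parameters but does not need them, so their work gives a second proof of the theorem. The effort lies in the convergence estimate. They subtract the largest opinion from the update, control the difference through four auxiliary functions, and show that the largest opinion does not increase. In a second step they bound the normalizing denominator and extract a rate from a quadratic recursion.

In this paper, we replace that estimate by a single inequality, \eqref{eq:key} below. When the update is written for the odds $x_i/(1-x_i)$, the normalizing denominator cancels. What remains is an increasing function of the opinions divided by a decreasing one, so it can be bounded by substituting the largest opinion. This gives invariance and the exponential rate together. The ratio form of the update goes back to \cite{DaGoLe13}. The ideas of following the largest opinion and of deducing instability from attraction are those of \cite{ChQiLiQiBuSh19}. Our contribution is the shorter proof obtained by contracting the largest odds, together with its adaptation to Theorems~3--6 of \cite{XiYeLiCaSu20}. The separate results of that paper on negative bias and on star graphs are not treated. No proof below relies on a cited result.

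Section~\ref{model} recalls the model. Section~\ref{result} states the results, and Section~\ref{analysis} proves them. Section~\ref{example} works through an example, and Section~\ref{conclusion} contains closing comments.

{\it Notation:} We write $\bm 0_N$ and $\bm 1_N$ for the vectors in $\mathbb R^N$ with every entry $0$ and every entry $1$, and $\|x\|=\max_i|x_i|$. Inequalities between vectors are entrywise.

\section{The Model of Biased Assimilation}\label{model}

The agents are the nodes of a directed graph $\mathbb G$ on $\mathcal V=\{1,\dots,N\}$, where $N\ge2$. Agent $i$ gives a weight $w_{ij}>0$ to each member $j$ of its neighbor set $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$. It also has a self-weight $w_{ii}\ge0$ and a bias $b_i>0$. For an opinion vector $x\in[0,1]^N$, put
\[
d_i=\sum_{j\in\mathcal N_i}w_{ij},\qquad
s_i=\sum_{j\in\mathcal N_i}w_{ij}x_j .
\]
We assume throughout that every agent has a neighbor, so that $d_i>0$. This holds in particular if $\mathbb G$ is strongly connected. Opinions evolve by
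\begin{equation}\label{eq:system}
x(k+1)=F(x(k)),\qquad k=0,1,\dots,
\end{equation}
where the $i$th entry of $F$ is
\begin{equation}\label{eq:f}
f_i(x)=\frac{w_{ii}x_i+x_i^{b_i}s_i}
{w_{ii}+x_i^{b_i}s_i+(1-x_i)^{b_i}(d_i-s_i)} .
\end{equation}
The denominator vanishes only if $w_{ii}=0$, $x_i\in\{0,1\}$, and all neighbors of $i$ hold the opinion $1-x_i$. There we set $f_i(x)=x_i$, so that, as in \cite{XiYeLiCaSu20}, an opinion equal to $0$ or $1$ never changes. This case does not arise in Theorems~\ref{thm:main} and~\ref{thm:region}.

Stability is understood within $[0,1]^N$. An equilibrium $x^*$ is \emph{locally exponentially stable} if there are $a,C>0$ and $q\in(0,1)$ such that $\|x(0)-x^*\|\le a$ implies $\|x(k)-x^*\|\le Cq^k\|x(0)-x^*\|$ for all $k$. It is \emph{unstable} if there are trajectories starting arbitrarily close to $x^*$ that leave some fixed neighborhood of $x^*$.

\subsection{The Update in Terms of Odds}

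The denominator of \eqref{eq:f} is the sum of the support for $1$, which is the numerator, and the support for $0$, which is $w_{ii}(1-x_i)+(1-x_i)^{b_i}(d_i-s_i)$. Whenever the latter is positive,
\begin{equation}\label{eq:odds}
\frac{f_i(x)}{1-f_i(x)}
=\frac{w_{ii}x_i+x_i^{b_i}s_i}
{w_{ii}(1-x_i)+(1-x_i)^{b_i}(d_i-s_i)} .
\end{equation}
Replacing $x$ by $\bm 1_N-x$ exchanges the two supports, so
\begin{equation}\label{eq:sym}
F(\bm 1_N-x)=\bm 1_N-F(x).
\end{equation}
In particular, the \emph{neutral consensus} $\frac12\bm 1_N$ is an equilibrium. So is every point of $\{0,1\}^N$. Among these points, $\bm 0_N$ and $\bm 1_N$ are the \emph{extreme consensus} equilibria, and the others are the \emph{polarization} equilibria.

\section{Main Results}\label{result}

We begin with consensus and then turn to polarization.

\subsection{Extreme and Neutral Consensus}

The first result is \cite[Theorem~1]{XiYeLiCaSu20}, with explicit constants.

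\begin{theorem}\label{thm:main}
Let all $b_i$ be positive, and let $\mathbb G$ be strongly connected or, more generally, let every agent have a neighbor. Then $\bm 0_N$ and $\bm 1_N$ are locally exponentially stable for \eqref{eq:system}, and $\frac12\bm 1_N$ is unstable. Moreover, for each $a\in(0,\frac12)$, the number
\begin{equation}\label{eq:q}
q=\max_{i\in\mathcal V}
\frac{w_{ii}+a^{b_i}d_i}{w_{ii}+(1-a)^{b_i}d_i}
\end{equation}
lies in $(0,1)$, and
\begin{equation}\label{eq:rate}
\|x(k)-x^*\|\le 2q^k\|x(0)-x^*\|,\qquad k\ge0,
\end{equation}
whenever $x^*\in\{\bm 0_N,\bm 1_N\}$ and $\|x(0)-x^*\|\le a$.
\end{theorem}

In social terms, a leaning that everyone shares is amplified to the extreme, however slight it is at first. On a strongly connected network, it is enough that one agent leans and nobody leans the other way.

\begin{theorem}\label{thm:region}
Let $\mathbb G$ be strongly connected, let all $b_i$ be positive, and let $x(0)\ne\frac12\bm 1_N$. Then $x(k)$ converges exponentially to $\bm 0_N$ if $x(0)\le\frac12\bm 1_N$, and to $\bm 1_N$ if $x(0)\ge\frac12\bm 1_N$.
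\end{theorem}

Convergence from these initial states is proved in \cite[Theorem~3]{XiYeLiCaSu20} when all $b_i\ge1$. It is proved in \cite{ChQiLiQiBuSh19} for all positive biases when no agent starts at $\frac12$.

\subsection{Polarization}

Fix $x^*\in\{0,1\}^N$. Write $d_i=d_i^++d_i^-$, where $d_i^+$ is the total weight that agent $i$ gives to neighbors $j$ with $x_j^*=x_i^*$, and $d_i^-$ is the weight it gives to its other neighbors. Define
\[
c_i=\lim_{t\downarrow0}t^{b_i-1}d_i^-=
\begin{cases}
0,& b_i>1\text{ or }d_i^-=0,\\
d_i^-,& b_i=1,\\
\infty,& b_i<1\text{ and }d_i^->0.
\end{cases}
\]
This measures the pull of the opposite camp on agent $i$ once its bias is taken into account.

\begin{theorem}\label{thm:vertex}
Let all $b_i$ be positive, let every agent have a neighbor, and let $x^*\in\{0,1\}^N$.
\begin{enumerate}
\item If $c_i<d_i^+$ for every $i$, then $x^*$ is locally exponentially stable.
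\item If $c_i>d_i^+$ for some $i$, then $x^*$ is unstable.
\end{enumerate}
\end{theorem}

The remaining borderline case is not decided here. We claim no novelty for the criterion itself, which corresponds to the diagonal Jacobian entries computed in \cite{XiYeLiCaSu20}. It contains Theorems~4--6 of that paper, as follows.

\begin{corollary}\label{cor}
Let $x^*$ be a polarization equilibrium whose two camps have sizes $n_1$ and $n_2$.
\begin{enumerate}
\item If $\mathbb G$ is strongly connected and all $b_i\in(0,1)$, then $x^*$ is unstable.
\item Let $\mathbb G$ be complete with unit edge weights, and let $n_1,n_2\ge2$. Then $x^*$ is unstable if all $b_i=1$, and locally exponentially stable if all $b_i>1$.
\item Let the camps form a two-island network with unit edge weights: each agent of camp $l$ has $n_lp_s$ neighbors in its own camp and $n_lp_d$ in the other, where $p_s>p_d$. If all $b_i\ge1$, then $x^*$ is locally exponentially stable.
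\end{enumerate}
\end{corollary}

\begin{remark}
The homophily condition $p_s>p_d$ is part of the definition of a two-island network in \cite{DaGoLe13}. In the arXiv version of \cite{XiYeLiCaSu20} it is left implicit but is used in the proof. It cannot be dropped: if $p_s<p_d$ and some $b_i=1$, then $x^*$ is unstable by Theorem~\ref{thm:vertex}.
\end{remark}

\section{Analyses}\label{analysis}

The proof of the main theorem needs only \eqref{eq:odds} and \eqref{eq:sym}.

\medskip
{\it Proof of Theorem~\ref{thm:main}:}
Since $0<a<1-a$ and $b_i,d_i>0$, we have $0<q<1$. Suppose that $m=\|x\|\le a$. Substituting $x_i\le m\le a$ and $s_i\le md_i$ into \eqref{eq:odds} gives, for every $i$,
\begin{equation}\label{eq:key}
\begin{aligned}
\frac{f_i(x)}{1-f_i(x)}
&\le\frac{m\,(w_{ii}+a^{b_i}d_i)}{(1-m)\,(w_{ii}+(1-a)^{b_i}d_i)}\\
&\le q\,\frac{m}{1-m}.
\end{aligned}
\end{equation}
Because $t/(1-t)$ is increasing, $\|F(x)\|\le m\le a$, so \eqref{eq:key} can be iterated. Thus $\|x(0)\|\le a$ implies
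\begin{equation}\label{eq:iterate}
\|x(k)\|\le\frac{\|x(k)\|}{1-\|x(k)\|}
\le\frac{q^k\|x(0)\|}{1-\|x(0)\|}\le2q^k\|x(0)\|.
\end{equation}
This is \eqref{eq:rate} for $\bm 0_N$, and \eqref{eq:sym} transfers it to $\bm 1_N$. Finally, the trajectory from $a\bm 1_N$ tends to $\bm 0_N$, and $a$ may be arbitrarily close to $\frac12$. Hence $\frac12\bm 1_N$ is unstable.
\hfill$\Box$

\begin{remark}
For $a=\|x(0)\|\in(0,\frac12)$, the estimate of \cite[Theorem~1]{ChQiLiQiBuSh19} is $\|x(k)\|\le(1-\alpha/2)^k a$, where
\[
\alpha=\min_{i\in\mathcal V}\frac{d_i\,((1-a)^{b_i}-a^{b_i})}{w_{ii}+d_i}.
\]
The number $1-q$ is the same minimum with the smaller denominators $w_{ii}+(1-a)^{b_i}d_i$. So $q\le1-\alpha$, and \eqref{eq:rate} gives a better rate, with the prefactor $2$ in place of $1$.
\end{remark}

\medskip
{\it Proof of Theorem~\ref{thm:region}:}
By \eqref{eq:sym}, it suffices to treat $x(0)\le\frac12\bm 1_N$. If $x\le\frac12\bm 1_N$, then $w_{ii}x_i\le w_{ii}(1-x_i)$ and
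\[
x_i^{b_i}s_i\le 2^{-b_i-1}d_i\le(1-x_i)^{b_i}(d_i-s_i).
\]
The first inequality in this display is strict if $i$ or one of its neighbors has an opinion below $\frac12$. By \eqref{eq:odds}, $f_i(x)\le\frac12$, with strict inequality in that case. The nonempty set $\{i:x_i(k)<\frac12\}$ therefore never loses an agent. By strong connectivity, it gains at least one at each step until it equals $\mathcal V$. Hence $\|x(N-1)\|<\frac12$, and \eqref{eq:rate} applies from that time on.
\hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{thm:vertex}:}
When estimating the update of a given agent $i$, we may assume that $x_i^*=0$. Otherwise we replace $x$ and $x^*$ by $\bm 1_N-x$ and $\bm 1_N-x^*$ and use \eqref{eq:sym}.

For item 1), note that $d_i^+>c_i\ge0$. Let $m=\|x-x^*\|\in(0,1)$ and $y_i=|f_i(x)-x_i^*|$. Substituting $x_i\le m$ and $s_i\le d_i^-+md_i^+$ into \eqref{eq:odds} gives
\[
\frac{y_i}{1-y_i}\le\frac{m}{1-m}\cdot
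\frac{w_{ii}+m^{b_i-1}d_i^-+m^{b_i}d_i^+}{w_{ii}+(1-m)^{b_i}d_i^+}.
\]
As $m\downarrow0$, the last fraction tends to $(w_{ii}+c_i)/(w_{ii}+d_i^+)<1$. So there are $a\in(0,\frac12)$ and $\rho\in(0,1)$ such that it is at most $\rho$ for all $i$ and all $m\in(0,a]$. Iterating as in \eqref{eq:iterate} yields $\|x(k)-x^*\|\le2\rho^k\|x(0)-x^*\|$ whenever $\|x(0)-x^*\|\le a$.

For item 2), take $i$ with $c_i>d_i^+$, which forces $d_i^->0$. Perturb only the $i$th entry of $x^*$. All other opinions are extreme and never change, so $s_i=d_i^-$ at all times. When $x_i=t\in(0,1)$,
\[
\frac{f_i(x)}{t}=
\frac{w_{ii}+t^{b_i-1}d_i^-}{w_{ii}+t^{b_i}d_i^-+(1-t)^{b_i}d_i^+}.
\]
As $t\downarrow0$, the numerator tends to $w_{ii}+c_i$, while the denominator is positive and tends to the smaller number $w_{ii}+d_i^+$. So there are $\lambda>1$ and $\epsilon\in(0,1)$ with $f_i(x)\ge\lambda t$ for all $t\in(0,\epsilon]$. However small $x_i(0)>0$ is, $x_i(k)$ therefore exceeds $\epsilon$ at some time.
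\hfill$\Box$

\medskip
{\it Proof of Corollary~\ref{cor}:}
We check the conditions of Theorem~\ref{thm:vertex}. In item 1), some agent has a neighbor in the opposite camp, and this agent has $c_i=\infty$. In item 2), say $n_1\ge n_2$. If all $b_i=1$, an agent of the second camp has $c_i=n_1>n_2-1=d_i^+$. If all $b_i>1$, every agent has $c_i=0<1\le d_i^+$. In item 3), every agent of camp $l$ has $c_i\le d_i^-=n_lp_d<n_lp_s=d_i^+$.
\hfill$\Box$

\section{A Numerical Example}\label{example}

Take any strongly connected network with $w_{ii}=0$ and $b_i=b>0$ for all $i$, and let all agents start with the same opinion in $(0,1)$. By \eqref{eq:odds}, they remain in agreement, and their common odds satisfy
\[
r(k+1)=r(k)^{1+b}.
\]
The three assertions of Theorem~\ref{thm:main} are visible here: odds below $1$ tend to $0$, odds above $1$ tend to infinity, and the value $1$ repels. For $b=1$ and initial opinion $\frac13$, the successive opinions are exactly
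\[
\tfrac13,\quad\tfrac15,\quad\tfrac1{17},\quad\tfrac1{257},\quad\dots
\]
With $a=\frac13$, formula \eqref{eq:q} gives $q=\frac12$, and the first step does halve the odds. More generally, for any admissible weights and biases, \eqref{eq:key} is an equality at $x=a\bm 1_N$ for an agent attaining the maximum in \eqref{eq:q}. The one-step factor $q$ therefore cannot be reduced.

\section{Conclusion}\label{conclusion}

For positive biases, and on any network in which every agent has a neighbor, one bound on the largest odds proves both the local exponential stability of extreme consensus and the instability of neutral consensus. Measuring the odds from another vertex of the cube gives a sufficient condition for stable polarization, and perturbing a single agent gives one for instability. These arguments concern initial states that lie on one side of neutrality or near a vertex. They do not address the conjecture of \cite{XiYeLiCaSu20} on convergence from arbitrary initial states.

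\begin{thebibliography}{9}

\bibitem{ChQiLiQiBuSh19}
Z.~Chen, J.~Qin, B.~Li, H.~Qi, P.~Buchhorn, and G.~Shi.
\newblock Dynamics of opinions with social biases.
\newblock {\em Automatica}, 106:374--383, 2019.
\newblock Statement numbers refer to arXiv:1802.01052.

\bibitem{DaGoLe13}
P.~Dandekar, A.~Goel, and D.~T. Lee.
\newblock Biased assimilation, homophily, and the dynamics of polarization.
\newblock {\em Proceedings of the National Academy of Sciences}, 110:5791--5796, 2013.
\newblock arXiv:1209.5998.

\bibitem{De74}
M.~H. DeGroot.
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{LoRoLe79}
C.~G. Lord, L.~Ross, and M.~R. Lepper.
\newblock Biased assimilation and attitude polarization: The effects of prior theories on subsequently considered evidence.
\newblock {\em Journal of Personality and Social Psychology}, 37(11):2098--2109, 1979.

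\bibitem{WaHoShAl22}
L.~Wang, Y.~Hong, G.~Shi, and C.~Altafini.
\newblock Signed social networks with biased assimilation.
\newblock {\em IEEE Transactions on Automatic Control}, 67, 2022.

\bibitem{XiYeLiCaSu20}
W.~Xia, M.~Ye, J.~Liu, M.~Cao, and X.-M. Sun.
\newblock Analysis of a nonlinear opinion dynamics model with biased assimilation.
\newblock {\em Automatica}, 120, 2020.
\newblock Statement numbers refer to arXiv:1912.01778.

\end{thebibliography}

\end{document}
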